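# Data recovery from adversarially corrupted Fourier measurements: the sharp threshold for generic sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse vector of length $n$ is observed at $m$ random Fourier frequencies. An adversary who knows the signal and the frequencies overwrites a fraction of the measurements and adds small noise to the rest. Let $q$ be the least prime factor of $n$. We show that, for generic and sufficiently sparse supports, the correctable fraction has the sharp threshold $\frac12(1-\frac1q)$. This is $1/4$ for even lengths and tends to $1/2$ for prime lengths.

Precisely, for every $\gamma>0$ there is $c>0$ such that, when $k\le n^c$, a fraction $\frac12(1-\frac1q)-\gamma$ can be corrected for all signals on all but a vanishing proportion of the supports. The error is at most a constant times the noise. An exhaustive decoder needs $O(k\ln n)$ measurements, and a polynomial-time decoder based on semidefinite programming needs $O(k^{C}\ln n)$. Above the threshold no decoder succeeds on more than half of the supports. For large prime $n$, under restrictions of the same form, any fixed corrupted fraction $1-\alpha<1$ can be list decoded in polynomial time with lists of size $\lfloor1/\alpha\rfloor$. Constants and exponents depend only on $\gamma$ or $\alpha$ and are not explicit.

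# 1. Introduction

A $k$-sparse vector $x\in\mathbb C^n$ can be reconstructed from about $k\ln n$ random Fourier coefficients [2]. Such measurements arise in MRI, radar and tomography, where a hardware fault can make some readings worthless. The data then take the form

$$b=Ax+f+v,\tag{1.1}$$

where $A$ is an $m\times n$ partial Fourier matrix, $f$ contains the gross errors and $v$ is small noise. The usual decoder is

$$\min_z\ \lambda\|z\|_1+m^{-1/2}\|b-Az\|_1.\tag{1.2}$$

Su [1] studied (1.2) with the aim of tolerating a large fraction of errors under minimal assumptions. That paper takes $n$ prime in order to use Tao's uncertainty principle [3], and asks whether primality matters. Tao's theorem is qualitative: it makes the key constant of [1] positive but supplies no uniform lower bound. Likewise, it shows that noiseless data of prime length determine $x$ when $2k+2\|f\|_0\le m$, but gives no uniform stability under noise.

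We assume nothing about $f$ except the number of its nonzero entries, and ask how large that number may be. In this model the factorization of $n$ decides the answer.

*Existing works on compressed sensing with corruption.* Li [4] and Nguyen and Tran [5] correct a constant fraction of errors with $m\gtrsim k\ln^2n$. These results, like those of [1, 6], do not let the errors be chosen freely after the signal and the frequencies are known. Guarantees that allow this, such as [7], require $k\|f\|_0\lesssim m$, which is a fraction of order $1/k$. Chen and De [8] discuss this barrier. They pass it for low-degree polynomials on the cube and, with an inefficient algorithm, for signals whose coefficients lie on a known grid. Gaussian measurements have no such barrier [9].

*Our contributions.* Stable correction of a constant adversarial fraction is impossible on all supports (section 4.2), so some supports must be excluded. We exclude only those that satisfy a short additive relation, a vanishing proportion when $k\le n^c$. The coefficients remain arbitrary. For this class we:

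- determine the exact threshold for every length;
- reach any fraction below it in polynomial time, from $O(k^C\ln n)$ measurements;
- list decode any fixed fraction below one when $n$ is a large prime.

In contrast, (1.2) fails at a fraction $O(k^{-1/2})$ on every support and for every $\lambda$ (section 4.3).

*Organization of the paper.* Section 2 states the results and section 3 outlines the proof. Section 4 gives the counterexamples, and section 5 lists open questions. Appendix A contains the remaining proofs.

# 2. Main result

## 2.1 Notations and problem statement

*Notations.* Vectors in $\mathbb C^n$ are indexed by $\mathbb Z_n$, with $n\ge2$, and $q$ is the least prime factor of $n$. Put

$$e_\xi(t)=e^{2\pi i\xi t/n},\qquad \check z=\sum_\xi z_\xi e_\xi,\qquad \pm S=S\cup(-S).$$

The set $\Lambda\subset\mathbb Z_n$ is uniformly random of size $m$, and $(Az)_t=m^{-1/2}\check z(t)$ for $t\in\Lambda$. We write $\mathbb E_t,\mathbb P_t$ for averages over $\mathbb Z_n$, and $\mathbb E_\Lambda,\mathbb P_\Lambda$ for averages over $\Lambda$.

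**Definition 2.1.** A set $S\subset\mathbb Z_n$ is *$h$-independent* if $\sum_{\xi\in S}a_\xi\xi\ne0$ for all integers $a_\xi$ with $0<\sum|a_\xi|\le h$. Let $\mathcal X_{k,h}$ be the set of vectors whose support is $h$-independent and has at most $k$ elements.

There are at most $(2k+1)^h$ such relations on $k$ elements. Independent uniform elements satisfy each one with probability at most $h/n$, and for $h\ge2$ a repeated element is one of these relations. Hence all but a proportion $h(2k+1)^h/n$ of the supports of size $k$ are $h$-independent. This proportion is $O_h(n^{-1/2})$ when $k\le n^{1/(2h)}$.

The decoder receives $\Lambda,b,k$ and bounds $\nu\ge\|v\|_2$ and $R\ge\|x\|_2$. *Polynomial time* means $n^C(1+\log_+(R/\nu))$ arithmetic operations and semidefinite programs of size at most $n^C$, with $\nu>0$. We treat these programs as solved exactly.

## 2.2 Recovery guarantee

**Theorem 2.1.** *Put $\eta_*=\frac12(1-\frac1q)$. For every $\gamma\in(0,\frac14)$ there are $h$ and $C$, depending only on $\gamma$, such that each of the following holds with probability at least $1-2/n$ over $\Lambda$.*

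*(a) If $m\ge Ck\ln n$, there is a decoder whose output satisfies*

$$\|\hat x-x\|_2\le C\nu$$

*simultaneously for all $x\in\mathcal X_{k,h}$, all $f$ with $\|f\|_0\le(\eta_*-\gamma)m$ and all $v$ with $\|v\|_2\le\nu$.*

*(b) If $m\ge Ck^C\ln n$, a polynomial-time decoder achieves the same guarantee.*

*(c) If $m\ge C\ln n$, then for every decoder and every $k\ge1$, at least half of the supports of size $k$ carry a signal that is not recovered for some $f$ with $\|f\|_0\le(\eta_*+\gamma)m$, even when $v=0$.*

**Theorem 2.2.** *For every $\alpha\in(0,1]$ there are $h$ and $C$, depending only on $\alpha$, with the following property. Suppose that $q\ge C$ and $m\ge Ck^C\ln n$. With probability at least $1-2/n$, a polynomial-time decoder produces from any $b$ a list of at most $\lfloor1/\alpha\rfloor$ vectors. Every $x\in\mathcal X_{k,h}$ with $\|x\|_2\le R$ that satisfies (1.1) with $\|f\|_0\le(1-\alpha)m$ and $\|v\|_2\le\nu$ is within $C\nu$ of a member of the list.*

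Up to the rounding of $\alpha m$, this list size is optimal, because $b$ can be patched together from $\lfloor1/\alpha\rfloor$ signals.

Both recovery results rest on an uncertainty principle whose constants depend on neither the length nor the sparsity.

**Theorem 2.3.** *For every $\gamma>0$ there are $h$ and $c_0>0$ such that, for all $n$, all $h$-independent $S,S'\subset\mathbb Z_n$ and every $z\ne0$ supported in $\pm S\cup\pm S'$,*

$$\mathbb P_t\big(|\check z(t)|\le c_0\|z\|_2\big)\le\frac1q+\gamma .$$

The function $e_\xi-e_{\xi+n/q}$ shows that $1/q$ cannot be lowered.

## 2.3 Existing works and our contribution

On connected groups it is classical that Sidon series cannot vanish on sets of positive measure [10], and Nazarov [11] gave quantitative bounds for lacunary series on the circle. In theorem 2.3 the group is finite, only short relations are excluded, and relations between $S$ and $S'$ are unrestricted. These cross relations lead to Gaussian laws with a fluctuating variance, as in the Erdős–Fortet example (see [13]). Lemma A.4.1 adapts the translation argument of Amrein and Berthier [12].

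Sum-of-squares certificates of anti-concentration were introduced for regression in [14, 15]. Our objective function and rounding by votes come from [14]. The separation of large coordinates from a flat remainder appears in [16], and reweighting appears in [17]. In our problem the support is unknown. The certificate must therefore handle every way in which a candidate support can be additively related to the true one. Theorem A.2.1, the main new step, does this.

# 3. Proof road map of theorems 2.1 and 2.2

We treat two cases together.

- **Case U** (theorem 2.1): put $\ell=1$, $\alpha=\frac12(1+\frac1q)+\gamma$ and $\alpha'=\alpha-\gamma/2$.
- **Case L** (theorem 2.2): put $\ell=\lfloor1/\alpha\rfloor$ and fix $\alpha'$ strictly between $1/(\ell+1)$ and $\alpha$.

Constants may depend on $\gamma$ in case U and on $\alpha$ in case L.

Say that $z$ *$\delta$-fits* if $|\check z(t)-\sqrt m\,b_t|\le\delta$ for at least $\alpha'm$ points $t\in\Lambda$. With $C_0=(\alpha-\alpha')^{-1/2}$, Markov's inequality gives

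$$b=Az+f+v,\quad\|f\|_0\le(1-\alpha)m\quad\Longrightarrow\quad z\text{ is a vector that }C_0\|v\|_2\text{-fits}.\tag{3.1}$$

**Lemma 3.1 (separation).** *There are constants $h_0,C_1,C$ with the following property. Let $m\ge Ck\ln n$, and in case L let $q\ge C$. With probability at least $1-1/n$, for all $b$ and $\delta\ge0$, among any $\ell+1$ vectors of $\mathcal X_{k,h_0}$ that $\delta$-fit, two are within distance $C_1\delta$.*

Let $\beta=\max_{\xi\ne0}|\mathbb E_\Lambda e_\xi|$.

**Lemma 3.2 (refinement).** *For every $\varepsilon_0>0$ there are $h,\kappa,C>0$ with the following property. Let $\beta\le(Ck^C)^{-1}$, and in case L let $q\ge C$. Given $b$, $y$ and $r>0$, one can compute in polynomial time a list that contains a vector within $\varepsilon_0r$ of each $x\in\mathcal X_{k,h}$ that $\kappa r$-fits and satisfies $\|x-y\|_2\le r$.*

**Lemma 3.3 (pruning).** *Given $z$, one can compute in polynomial time $z^\flat\in\mathcal X_{k,h_0}$ with $\|z^\flat-z\|_2^2\le(h_0+1)\|z-x\|_2^2$ for every $x\in\mathcal X_{k,h_0}$.*

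Proof: Let $Q$ index the $k$ largest entries of $z$. Deleting the other entries costs at most $\|z-x\|_2^2$.

Now use the rounding of [18]. Minimize $\sum_{\xi\in Q}\mu_\xi|z_\xi|^2$ over $\mu\ge0$, subject to $\sum_{\xi\in J}\mu_\xi\ge1$ for every $J\subset Q$ of size at most $h_0$ that is not $h_0$-independent. The indicator of $Q\setminus\operatorname{supp}x$ is feasible. Deleting the entries with $\mu_\xi\ge1/h_0$ therefore costs at most $h_0\|z-x\|_2^2$, and it leaves an $h_0$-independent set. ∎

The decoder repeatedly refines its current estimates, prunes the results and tests them against the data. Each round halves the error.

The analysis concerns the difference $u$ of two candidate signals. When all Fourier coefficients of $u$ are small, A.1 and A.2 show that $u$ behaves like a Gaussian whose variance is a short trigonometric polynomial. In A.3 we show that this variance can nearly vanish only on a proportion of about $1/q$ of the points. Large coefficients are handled by compactness in A.4 and by enumeration in A.5. The parts are assembled in A.6.

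# 4. Examples

## 4.1 The threshold cannot be raised

We prove theorem 2.1(c). Given a support $S$, choose $x$ with distinct nonzero entries on $S$, and let $x'$ be its translate by $n/q$. Then $x'\ne x$, but $\check x'=e_{n/q}\check x$ agrees with $\check x$ whenever $q\mid t$.

By Hoeffding's inequality, with probability at least $1-e^{-2\gamma^2m}$ the set $\Lambda$ contains at least $(1/q-\gamma)m$ such points. Then $\|Ax-Ax'\|_0\le(2\eta_*+\gamma)m$. For $m\ge1/\gamma$, splitting these entries into two halves gives $Ax+f=Ax'+f'$ with $\|f\|_0,\|f'\|_0\le(\eta_*+\gamma)m$.

No decoder can therefore always succeed on both $S$ and $S+n/q$. Its family of successful supports is disjoint from a translate of itself, so it contains at most half of all supports. ∎

## 4.2 Some supports must be excluded

Let $\check z=((1+e_1)/2)^{k-1}$. Then $z$ is $k$-sparse and $\|z\|_2\ge k^{-1/2}$, while $|\check z(t)|=|\cos(\pi t/n)|^{k-1}$. For fixed $\eta>0$, the vector $Az$ is exponentially small in $k$ outside the roughly $\eta m$ samples with $|t|\le\eta n/2$. The adversary can thus make $z$ look like $0$. No stability constant independent of $k$ works on all supports, even for prime $n$.

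## 4.3 The $\ell_1$ program fails much earlier

**Proposition 4.1.** *Let $16\le k\le n$. With probability $1-O(\sqrt k/m)$, for every $\lambda$ and every support of size $k$, there are $x$ on that support and $f$ with $\|f\|_0=O(m/\sqrt k)$ such that $x$ does not solve (1.2) for $b=Ax+f$.*

Proof: By averaging over signs, choose $x$ with entries $\pm1$ on the support and $\mathbb E_\Lambda|\check x|^2\le k$. If $\lambda>k^{-1/2}$, then $z=0$ beats $x$ already for $f=0$.

Otherwise let $L=\lfloor\sqrt k/4\rfloor$ and $\check d=|L^{-1}\sum_{0\le\xi<L}e_\xi|^2$. Then $\|d\|_1=1$, $\mathbb E_t\check d=1/L$, and $\check d(t)\le\min\{1,(n/2L|t|)^2\}$ for $|t|\le n/2$. The set $I=\{|t|\le\lceil4n/L\rceil\}$ has density at most $11/L$, and $\mathbb E_t[\check d\,1_{I^c}]\le1/(8L)$.

By Chebyshev's inequality, with probability $1-O(L/m)$,

$$\mathbb P_\Lambda(I)\le12/L,\qquad\mathbb E_\Lambda[\check d\,(1_I-1_{I^c})]\ge1/(2L)>\lambda.$$

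For $f=(Ad)1_I$, the vector $x+d$ then beats $x$. ∎

# 5. Conclusion and future works

Against an adversary who sees everything, the least prime factor of the length determines how many errors can be corrected on generic sparse supports. Three questions remain open. The first is whether a polynomial-time decoder can reach the threshold with $O(k\ln n)$ measurements. The second is whether the exponent in $k\le n^c$ can be made independent of $\gamma$. The third is to find explicit constants, which our compactness argument does not provide.

# Appendix A—supporting lemmas for theorems 2.1–2.3

## A.1 Pseudo-expectations and flat functions

Consider a system of polynomial equations and inequalities $g\ge0$ in real variables; a complex variable counts as two. Call a polynomial *basic* if it is a square times a product, possibly empty, of the polynomials $g$.

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that has $\tilde{\mathbb E}1=1$, vanishes on multiples of the equations, and is nonnegative on basic polynomials. For fixed $D$, these functionals form the feasible set of a semidefinite program of polynomial size. Evaluation at a solution is one of them.

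Between polynomials, $P\le Q$ means that $Q-P$ is a sum of basic polynomials and multiples of the equations, all of degree bounded independently of $n,k,m$. The degree $D$ is always taken large enough.

Pseudo-expectations satisfy the Cauchy–Schwarz inequality. If $g\ge0$, the *reweighting* $\tilde{\mathbb E}[g\,\cdot]/\tilde{\mathbb E}g$ is a pseudo-expectation of lower degree. If $\tilde{\mathbb E}g=0$, its numerator vanishes by Cauchy–Schwarz, and we ignore it.

Call a set *$h$-free* if it lies in $\pm T$ for some $h$-independent $T$. A set that is not $h$-free has a subset of size at most $h$ that is not $h$-free. We always take $h\ge4$. Then:

> (∗) A nonzero element is a difference of two elements of an $h$-free set in at most two ways.

Indeed, the only alternative to $\zeta_1-\zeta_2$ is $(-\zeta_2)-(-\zeta_1)$.

Fix an $h$-independent set $S$, put $\Sigma=\pm S$, and let $0<\tau\le1$. The *flat system* has variables $c_\zeta\in\mathbb C$ and $w_\zeta\in\mathbb R$ for $\zeta\in\mathbb Z_n$. Writing $p_\zeta=|c_\zeta|^2$ and $s=\sum p_\zeta$, its constraints are

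$$\begin{gathered}c_{-\zeta}=\bar c_\zeta,\qquad p_\zeta\le\tau^2,\qquad s\le1,\qquad w_\zeta^2=w_\zeta,\qquad c_\zeta=w_\zeta c_\zeta\quad(\zeta\notin\Sigma),\\ \prod_{\zeta\in J}w_\zeta=0\quad(|J|\le h,\ J\text{ not }h\text{-free}).\end{gathered}$$

It describes a real function $u=\sum c_\zeta e_\zeta$ with small coefficients, whose spectrum lies in $\Sigma$ together with an unknown $h$-free set.

Put $\Sigma_\theta=(\theta-\Sigma)\setminus\Sigma$, so that $\Sigma_0=\emptyset$. By (∗), two distinct points lie in $\Sigma_\theta$ for at most two values of $\theta$, and $|\Sigma_\theta\cap\Sigma_{\theta'}|\le2$ for $\theta\ne\theta'$.

A *shift set* is a set $\Theta=-\Theta\subset\mathbb Z_n\setminus\{0\}$. Define

$$\rho_\theta=\sum_{\zeta\in\Sigma_\theta}c_{\theta-\zeta}c_\zeta,\qquad V_\Theta=s+2\sum_{\theta\in\Theta}\rho_\theta e_\theta,\qquad\Delta_\Theta=\sum_{\theta\notin\Theta}\ \sum_{\substack{\zeta_1,\zeta_2,\zeta_3\in\Sigma_\theta\\ \text{distinct}}}p_{\zeta_1}p_{\zeta_2}p_{\zeta_3}.$$

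Since $\rho_{-\theta}=\bar\rho_\theta$, the function $V_\Theta$ is real.

Set $p_*=1-s$. The numbers $\tilde{\mathbb E}[p_{\zeta_1}\cdots p_{\zeta_N}]$ define a true exchangeable probability law on sequences $\omega=(\zeta_1,\dots,\zeta_N)$ in $\mathbb Z_n\cup\{*\}$. We call the $\zeta_i$ *samples*. A *collision* means that two samples are the same element of $\mathbb Z_n$; it has probability at most $\binom N2\tau^2$. Let $\tilde{\mathbb E}_\omega$ be the reweighting by $\prod p_{\zeta_i}$. Then $\mathbb E_\omega\tilde{\mathbb E}_\omega=\tilde{\mathbb E}$.

**Lemma A.1.1.** *There are shift sets $\Theta(\omega)$ of size at most $2N^2$ with*

$$\mathbb E_\omega\tilde{\mathbb E}_\omega\Delta_{\Theta(\omega)}\le4/N+N^2\tau^2.$$

Proof: Let $\Theta(\omega)$ consist of all $\pm\theta$ such that $\Sigma_\theta$ contains two distinct sampled points. Draw three further samples. The left side is the expected number of $\theta\notin\Theta(\omega)$ for which these three are distinct points of $\Sigma_\theta$. This number is at most two, so collisions in $\omega$ contribute at most $N^2\tau^2$.

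Condition on the last two samples, which leave at most two choices of $\theta$. In the absence of collisions, such a $\theta$ counts only if at most two of the first $N+1$ samples lie in $\Sigma_\theta$ and sample $N+1$ is one of them. By exchangeability, this has probability at most $2/(N+1)$. ∎

## A.2 Proving that a flat function has Gaussian moments

A tuple is *reduced* if $\zeta_i\ne\pm\zeta_j$ for $i\ne j$. Within an $h$-free set, a reduced tuple of length at most $h/2$ is determined up to order by its sum.

**Lemma A.2.1.** *For every $d$ there is $L$ with the following property. Let $0\le a'\le a\le d$ with $a\ge1$, and let $T$ be $2d(d+1)$-independent. Let $Z_1,\dots,Z_a\subset\mathbb Z_n$ have $L$ elements each. Suppose that, for every $\vec\zeta\in\prod Z_j$, the element $\theta_0-\sum\zeta_j$ is the sum of a reduced $a'$-tuple from $\pm T$.*

*Then $a'=a$. Moreover, there are elements $\theta_j$ and three-element sets $Z_j'\subset Z_j$ such that, on $\prod Z'_j$, that tuple is a permutation of $(\theta_j-\zeta_j)_j$.*

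Proof: Let $\Phi(\vec\zeta)\in\mathbb Z^T$ be the coefficient vector of the tuple, so that $\|\Phi\|_1=a'$. Fix a base point $\vec\zeta^{\,0}$. Let $\phi_j(\zeta)$ be the change in $\Phi$ when the $j$th entry of the base point is replaced by $\zeta$. Then

$$\Phi(\vec\zeta)=\Phi(\vec\zeta^{\,0})+\sum_j\phi_j(\zeta_j),$$

because the difference of the two sides is a relation on $T$ of length at most $(2a+2)a'$.

For fixed $j$, the vector $\phi_j(\zeta)$ represents $\zeta_j^0-\zeta$. These vectors are therefore distinct, and their $\ell_1$ norms are at most $2d$. In particular, only boundedly many share a support.

The sunflower lemma [19] says that a sufficiently large family of sets of bounded size contains any prescribed number of sets whose pairwise intersections all coincide. Apply it to the supports, and then apply the pigeonhole principle to the entries on the common intersection. On a large subset of $Z_j$ we obtain $\phi_j(\zeta)=\kappa_j+\pi_j(\zeta)$, where the $\pi_j(\zeta)$ are nonzero and have disjoint supports.

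Put $\kappa=\Phi(\vec\zeta^{\,0})+\sum\kappa_j$. All these supports have bounded size. We can therefore greedily choose three points for each $j$ so that $\kappa$ and the $3a$ chosen vectors $\pi_j(\zeta)$ have disjoint supports. On the resulting product,

$$a'=\|\kappa\|_1+\sum_j\|\pi_j(\zeta_j)\|_1\ge a.$$

Hence $a'=a$, $\kappa=0$, and each chosen $\pi_j(\zeta)$ represents a single element of $\pm T$. That element is $\theta_j-\zeta$, where $\theta_j$ is $\zeta_j^0$ minus the element represented by $\kappa_j$. ∎

Let $G$ be a standard Gaussian variable. The moment $M_i(V)=\mathbb E(\sqrt V G)^i$ is a polynomial in $V$.

**Theorem A.2.1.** *For all $d$ and $\varepsilon>0$ there are $h,D,K$ such that every pseudo-expectation of degree $D$ for the flat system satisfies*

$$\Big|\tilde{\mathbb E}\,\mathbb E_t\big[s^j\big(u^i-M_i(V_\Theta)\big)e_{-\theta_0}\big]\Big|\le\varepsilon+K\,\tilde{\mathbb E}\Delta_\Theta+K'\tau$$

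*for all $i\le d$, $j\in\{0,1\}$, $\theta_0\in\mathbb Z_n$ and shift sets $\Theta$. Here $K'$ depends only on $d,\varepsilon$ and $|\Theta|$.*

Proof: Write $u=u_1+u_2$ and $s=s_1+s_2$ for the parts on and off $\Sigma$. A tuple subscript denotes a product, as in $c_{\vec\zeta}=\prod c_{\zeta_j}$. Let $W_a$ be the sum of $c_{\vec\zeta}\,e_{\zeta_1+\dots+\zeta_a}$ over reduced $a$-tuples from $\Sigma$. Define $W'_a$ in the same way off $\Sigma$. Let $H_a(y;s)$ be the monic Hermite polynomial for variance $s$.

*Step 1: Hermite polynomials.* For $a\le d$ we claim that

$$\tilde{\mathbb E}\,\mathbb E_t|H_a(u_2;s_2)-W'_a|^2=O(\tau^2),\qquad\tilde{\mathbb E}\,\mathbb E_t|W'_a|^2=O(1).\tag{A.2.1}$$

The same argument gives these bounds for $u_1$ and $W_a$.

Put $X_\xi=2\operatorname{Re}(c_\xi e_\xi)$, one for each pair $\pm\xi$ off $\Sigma$. Modulo the equations, a monomial in these $c_\xi$ vanishes unless its indices form an $h$-free set. For $h\ge2d$, we may therefore compute $\mathbb E_t$ as though the $e_\xi$ were independent and uniform on the unit circle.

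Both averages in (A.2.1) then become symmetric forms of degree $a$ in the $p_\xi$, with coefficients independent of the number of variables. Each is thus a fixed polynomial in the power sums of the $p_\xi$. A product of power sums lies between $0$ and $1$. It lies between $0$ and $\tau^2$ if it contains a power sum of order at least two.

It remains to see that the coefficient of $s_2^a$ in the first average is zero. The function $W'_a$ is $a!$ times the elementary symmetric polynomial of degree $a$ in the $X_\xi$. By Newton's identities, it equals $H_a(\sum X_\xi;\sum X_\xi^2)$ plus terms containing a factor $\sum X_\xi^r$ with $r\ge3$. Take equal coefficients with $s_2=1$ and let their number tend to infinity. In every $L^p$ with $p<\infty$, the sum $\sum X_\xi$ stays bounded, $\sum X_\xi^2\to1$, and the higher sums tend to zero. The coefficient therefore vanishes.

*Step 2: reduction to additive equations.* Expand $s^j(u_1+u_2)^i$ in the products $H_a(u_1;s_1)H_{a'}(u_2;s_2)$. The coefficients are polynomials in $s_1,s_2$. For jointly Gaussian variables with covariance $\rho$, such a product has mean $1_{a=a'}a!\rho^a$. Substituting these means yields, as a polynomial identity, $s^jM_i(s+2\rho)$.

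A monomial $g$ in $s_1,s_2$ can be absorbed by reweighting, since $0\le g\le1$ and $\tilde{\mathbb E}[g\Delta_\Theta]\le\tilde{\mathbb E}\Delta_\Theta$. By (A.2.1) and Cauchy–Schwarz, it is enough to compare the pseudo-expectations of

$$\mathbb E_t[W_aW'_{a'}e_{-\theta_0}]\qquad\text{and}\qquad1_{a=a'}\,a!\sum_{\substack{\theta_1,\dots,\theta_a\in\Theta\\ \theta_1+\dots+\theta_a=\theta_0}}\rho_{\theta_1}\cdots\rho_{\theta_a}.\tag{A.2.2}$$

The first expression is the sum of $c_{\vec\zeta}c_{\vec\zeta'}$ over all *solutions*. A solution consists of a reduced $a$-tuple $\vec\zeta$ from $\Sigma$ and a reduced $a'$-tuple $\vec\zeta'$ off $\Sigma$, with total sum $\theta_0$. Call it *matched* if $a=a'$ and, for some permutation $\pi$, every $\zeta_{\pi(j)}+\zeta'_j$ lies in $\Theta$. The case $a=a'=0$ is trivial, and we exclude it.

*Step 3: matched solutions.* Expand the second expression in (A.2.2) as a sum over a permutation, a tuple $\vec\theta$, and points $\zeta'_j\in\Sigma_{\theta_j}$. Call $\vec\zeta'$ *separated* if $\zeta'_i\pm\zeta'_j\notin\Theta+\Theta$ for $i\ne j$.

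For separated $\vec\zeta'$, both $\vec\zeta'$ and $(\theta_j-\zeta'_j)_j$ are reduced, and the matching permutation is unique. These terms therefore correspond bijectively to the matched solutions with separated $\vec\zeta'$.

In a tuple that is not separated, one entry is determined by another up to $2|\Theta|^2$ choices. The sum of $p_{\vec\zeta'}$ over such tuples is thus $O(|\Theta|^2\tau^2)$. For fixed $\vec\theta$ we also have $\sum_{\vec\zeta'}\prod_jp_{\theta_j-\zeta'_j}\le1$. By Cauchy–Schwarz, these tuples contribute at most $K'\tau$, both to the expansion and to the sum over matched solutions.

*Step 4: unmatched solutions.* Let $\mathcal B$ be the set of tuples $\vec\zeta'$ that occur in unmatched solutions. Let $I_{\vec\zeta}$ be the sum of $w_{\vec\zeta'}$ over the unordered $\vec\zeta'$ that complete $\vec\zeta$ to a solution. It is zero if $\vec\zeta$ is not a reduced tuple from $\Sigma$.

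The union of two different completions is not $h$-free. Hence $I_{\vec\zeta}^2=I_{\vec\zeta}$ modulo the equations. Both

$$\mu=\tilde{\mathbb E}\sum_{\vec\zeta}p_{\vec\zeta}I_{\vec\zeta}\qquad\text{and}\qquad\mu'=\tilde{\mathbb E}\sum_{\vec\zeta'\in\mathcal B}p_{\vec\zeta'}$$

therefore lie in $[0,1]$. Writing $c_{\vec\zeta}c_{\vec\zeta'}=(c_{\vec\zeta}w_{\vec\zeta'})c_{\vec\zeta'}$ and applying Cauchy–Schwarz gives

$$\Big|\tilde{\mathbb E}\sum_{\text{unmatched}}c_{\vec\zeta}c_{\vec\zeta'}\Big|^2\le a!\,a'!\,\mu\mu'.\tag{A.2.3}$$

Fix $\varepsilon_1>0$ and take $L$ from lemma A.2.1. By a theorem of Erdős [20], there is $N$ such that, for $1\le r\le d$, every $r$-uniform hypergraph on $N$ vertices with density at least $\varepsilon_1$ contains a *box*. A box is a complete $r$-partite subhypergraph with parts of size $L$. Draw $N$ samples.

Suppose first that $a'\ge a$. Declare a set of $a'$ indices to be an edge if its samples form a tuple in $\mathcal B$. The expected density is $\mu'$. If there is a box and no collision, apply lemma A.2.1 with $T=S$ and the two lengths exchanged. It gives $a=a'$ and elements $\theta_j$ such that each $\Sigma_{\theta_j}$ contains three distinct samples. The corresponding solutions are unmatched, so some $\theta_j\notin\Theta$. Consequently

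$$\mu'\le\varepsilon_1+N^2\tau^2+N^3\tilde{\mathbb E}\Delta_\Theta.$$

Suppose next that $a>a'$. For a set $F$ of $a$ indices, let $I_F$ be the polynomial attached to its samples. Draw the samples together with an $a$-uniform hypergraph $\mathcal H$, assigning each outcome the probability

$$\tilde{\mathbb E}\Big[\prod_ip_{\zeta_i}\prod_{F\in\mathcal H}I_F\prod_{F\notin\mathcal H}(1-I_F)\Big].$$

These numbers sum to one, and they are nonnegative because the $I_F$ are idempotent. The expected density of $\mathcal H$ is $\mu$.

For an outcome with a box and no collision, expand the product of the $I_F$ over the box. If the indices of a resulting monomial in $w$ formed an $h$-free set, lemma A.2.1 would give $a=a'$. Thus every monomial vanishes, and the outcome has probability zero. Hence $\mu\le\varepsilon_1+N^2\tau^2$.

Insert these bounds in (A.2.3), use $\sqrt y\le\varepsilon_1+y/\varepsilon_1$ for the term containing $\Delta_\Theta$, and take $\varepsilon_1$ small. ∎

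## A.3 Proving that the variance is rarely small

**Lemma A.3.1.** *Let $\Theta$ be a shift set.*

*(i) For any numbers $\upsilon_\theta$ of modulus one, the flat system implies*

$$2\operatorname{Re}\sum_{\theta\in\Theta}\upsilon_\theta\rho_\theta\le s+2|\Theta|^2\tau^2,$$

*in a degree that depends only on $h$ and $|\Theta|$.*

*(ii) Let $\sigma$ and $\rho_\theta=\bar\rho_{-\theta}$ be numbers with $2\sum_{\theta\in\Theta}|\rho_\theta|\le\sigma$. Let $\psi:[0,\infty)\to[0,1]$ be convex and nonincreasing, and let $0<\varepsilon\le1$. Then*

$$\mathbb E_t\,\psi\Big(\sigma+2\sum_{\theta\in\Theta}\rho_\theta e_\theta\Big)\le\frac1q+\varepsilon+\psi(\varepsilon^2\sigma).$$

Proof: (i) Sum the inequality $2\operatorname{Re}(\upsilon_\theta c_{\theta-\zeta}c_\zeta)\le p_{\theta-\zeta}w_\zeta+p_\zeta$ over $\theta\in\Theta$ and $\zeta\in\Sigma_\theta$. Since $|\Sigma_\theta\cap\Sigma_{\theta'}|\le2$, the terms $p_\zeta$ total at most $s_2+|\Theta|^2\tau^2$.

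For $\zeta\in\Sigma$, the coefficient of $p_\zeta$ is at most

$$\sum_{\theta\in\Theta}w_{\theta-\zeta}\le1+\sum_{\{\theta,\theta'\}\subset\Theta}w_{\theta-\zeta}w_{\theta'-\zeta}.$$

This is an inequality in $|\Theta|$ Boolean variables, and a nonnegative function of Boolean variables is a square.

Fix $\theta\ne\theta'$ and put $Y=\sum_\zeta w_{\theta-\zeta}w_{\theta'-\zeta}$. By (∗), each summand has nonzero product with at most one other summand. Thus $Y^2\le2Y$, and so

$$2-Y=\tfrac12(Y-2)^2+\tfrac12(2Y-Y^2)\ge0.$$

The terms $p_{\theta-\zeta}w_\zeta$ therefore total at most $s_1+|\Theta|^2\tau^2$.

(ii) The argument of $\psi$ is a convex combination of the constant $\sigma$ and functions $\sigma(1+\operatorname{Re}\upsilon e_\theta)$ with $|\upsilon|=1$ and $\theta\ne0$. By convexity it suffices to treat one such function.

The character $e_\theta$ is uniform on the roots of unity of some order at least $q$. So $\upsilon e_\theta$ lies within angle $\pi\varepsilon$ of $-1$ with probability at most $\varepsilon+1/q$. Elsewhere, $1+\operatorname{Re}\upsilon e_\theta\ge1-\cos\pi\varepsilon\ge\varepsilon^2$. ∎

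**Theorem A.3.1.** *For every $\varepsilon>0$ there are $h,D,\tau,\kappa>0$ and a real polynomial $P$, with $P^2\ge1$ on $[-\kappa,\kappa]$, such that every pseudo-expectation of degree $D$ for the flat system satisfies*

$$\tilde{\mathbb E}\big[s\,\mathbb E_tP(u)^2\big]\le\frac1q\,\tilde{\mathbb E}s+\varepsilon.$$

Proof: We may assume $\varepsilon<1$, and it suffices to obtain an error $O(\varepsilon)$. Put $\psi(V)=(1-V/\varepsilon^3)_+$.

For large $\lambda$, the function $P_0(y)=\sin(\lambda y)/(\lambda y)$ satisfies $\mathbb EP_0(\sqrt VG)^2\le\psi(V)+\varepsilon/2$ for all $V\ge0$. Its Taylor polynomials converge to it in $L^2$ of the law of $\sqrt VG$, uniformly for $V\le2$. Multiply one of them by a constant slightly above one. This gives $P$ with $P(0)>1$ such that the polynomial $\Psi(V)=\mathbb EP(\sqrt VG)^2$ is at most $\psi+\varepsilon$ on $[0,2]$. Choose $\kappa$ by continuity.

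Apply theorem A.2.1 to each $\tilde{\mathbb E}_\omega$, and then choose $N$ large in lemma A.1.1. For small $\tau$ we obtain

$$\tilde{\mathbb E}[s\,\mathbb E_tP(u)^2]\le\mathbb E_\omega\tilde{\mathbb E}_\omega\big[s\,\mathbb E_t\Psi(V_{\Theta(\omega)})\big]+\varepsilon.\tag{A.3.1}$$

Let $\vartheta$ be $1/q$ rounded up to a multiple of $\varepsilon$. Regard

$$F_\Theta=s\,\mathbb E_t\Psi(V_\Theta)-\vartheta s$$

as a polynomial in $s$ and the variables $\rho_\theta=\bar\rho_{-\theta}$. It depends only on $\vartheta$ and on which short sums of elements of $\Theta$ vanish. For $|\Theta|\le2N^2$, only finitely many such polynomials occur as $n$ varies.

On the compact set $\{2\sum|\rho_\theta|\le s\le1\}$ we have $F_\Theta\le2\varepsilon$. This follows from lemma A.3.1(ii) when $s\ge\varepsilon$, and from $\Psi\le2$ when $s<\varepsilon$. By compactness, $F_\Theta<3\varepsilon$ on a bounded polytope defined by $0\le s\le1$ and finitely many inequalities

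$$2\operatorname{Re}\sum\upsilon_\theta\rho_\theta\le s+\delta,\qquad\delta>0.$$

Handelman's theorem [21] states that a polynomial strictly positive on a compact polytope with nonempty interior is a nonnegative combination of products of its defining affine functions. For small $\tau$, lemma A.3.1(i) derives each defining inequality from the flat system. Hence $\tilde{\mathbb E}_\omega F_{\Theta(\omega)}\le3\varepsilon$ when $D$ is large.

Since there are finitely many polynomials, $\tau$ and $D$ depend only on $\varepsilon$. Substitution in (A.3.1) finishes the proof. ∎

## A.4 Proof of theorem 2.3 and lemma 3.1

**Lemma A.4.1.** *Let $\Gamma$ be a countable abelian group whose nonzero elements have order at least $q\in[2,\infty]$. Let $I,I'\subset\Gamma$ each be linearly independent over $\mathbb Z$. If $g\in L^2(\widehat\Gamma)$ is nonzero and has spectrum in $\pm I\cup\pm I'$, then $\mathbb P(g=0)\le1/q$ for Haar measure.*

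Proof: Enumerate $\Gamma$. Let $\Gamma_N$ consist of the elements that have a positive multiple in the subgroup generated by the first $N$ elements. Thus $\Gamma_0$ is the torsion subgroup. The annihilator $K_N$ of $\Gamma_N$ is connected, because $\Gamma/\Gamma_N$ is torsion-free.

Let $g_N$ be the average of $g$ over cosets of $K_N$, that is, the part of its Fourier series in $\Gamma_N$. Since $\Gamma_N$ has rank at most $N$, the function $g_N$ is a trigonometric polynomial. It is nonzero for large $N$.

*First, $\mathbb P(g_N=0)\le1/q$ for such $N$.* Choose a coset of $\Gamma_0$ that meets the spectrum of $g_N$. It contains at most one frequency from $\pm I$ and at most one from $\pm I'$. On $y+K_0$, these combine into a single Fourier coefficient. With one frequency it never vanishes. With two, it vanishes only when their difference, a character of order at least $q$, takes one prescribed value at $y$. This has probability at most $1/q$.

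On every other coset, $g_N$ is a nonzero trigonometric polynomial on a connected group. It factors through a finite-dimensional torus, so its zero set is null.

*Second, on almost every coset of $K_N$, either $g=0$ almost everywhere or $g\ne0$ on a set of relative measure at least $1/64$.* The restrictions belong to the translation-invariant space $Y\subset L^2(K_N)$ with spectrum in the image of $\pm I\cup\pm I'$. After deleting at most $N$ elements from each of $I$ and $I'$, their images are independent. The remaining frequencies define a subspace $Y_0$ of finite codimension.

A function with independent spectrum satisfies $\|\phi\|_4^4\le2\|\phi\|_2^4$. Splitting into four such parts gives $\|\phi\|_4^4\le32\|\phi\|_2^4$ on $Y_0$. Every nonzero member of $Y_0$ therefore has support of measure at least $1/32$.

Suppose that some $\phi\in Y$ has support $F$ with $0<|F|<1/64$. For a set $B\supset F$ with $|B|<1/32$, the continuous function $y\mapsto|(F+y)\setminus B|$ vanishes at $0$ and has positive mean. By connectedness it takes arbitrarily small positive values. We can thus choose arbitrarily many translates of $\phi$, each enlarging the union of the earlier supports, while that union stays below measure $1/32$. These translates are linearly independent, so a nonzero combination of them lies in $Y_0$. This is a contradiction.

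*Finally,* by martingale convergence, for almost every $y$ with $g(y)=0$ the relative measure of $\{g=0\}$ in $y+K_N$ tends to one. The second step gives $g_N(y)=0$ for all large $N$. Fatou's lemma and the first step complete the proof. ∎

**Proof of theorem 2.3.** Passing to the real or imaginary part, whichever has larger norm, it suffices to treat real functions.

Suppose that the theorem fails for some $\gamma$. There is then a sequence of real counterexamples $U$ with $h\to\infty$, $\mathbb E_tU^2=1$ and

$$\mathbb P_t(|U|\le o(1))>1/q+\gamma.$$

We suppress the index of the sequence. Write $U=\sum_j2\operatorname{Re}(c_je_{\xi_j})$, where $\xi_j\in S\cup S'$, the elements $\pm\xi_j$ are distinct, and $|c_j|$ is nonincreasing. Pad the coefficients with zeros.

Pass to a subsequence on which $q\to q_\infty\in[2,\infty]$ and $c_j\to c_j^\infty$ for every $j$. Let $J\to\infty$ so slowly that $\sum_{j\le J}|c_j-c_j^\infty|^2\to0$. Split $U=g+u$, where $g$ consists of the first $J$ terms. Then $u$ gives a solution of the flat system with $\tau=J^{-1/2}\to0$, and $s=\mathbb E_tu^2$ tends to a limit $s_\infty$.

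*Case $s_\infty=0$.* Consider the indices with $c_j^\infty\ne0$. By a diagonal argument, we may assume that each integer relation among these $\xi_j$ eventually holds or eventually fails. We may also assume that each $\xi_j$ eventually stays in $S$ or in $S'$.

Let $\Gamma$ be the abelian group with these generators and the relations that eventually hold. Its nonzero elements have order at least $q_\infty$, and its generators form two independent sets. Every joint moment of the $e_{\xi_j}$ eventually equals the corresponding moment on $\widehat\Gamma$. The tails of $U$ are uniformly small in $L^2$.

Hence $U$ converges in distribution to the function on $\widehat\Gamma$ with coefficients $c_j^\infty$. This function has norm one and vanishes with probability at least $1/q_\infty+\gamma$, contradicting lemma A.4.1.

*Case $s_\infty>0$.* Put $\gamma'=\gamma/2$. We claim that, for every real $\lambda$,

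$$\limsup|\mathbb E_te^{i\lambda U}|\le1/q_\infty+\gamma'+\exp(-\lambda^2\gamma'^2s_\infty/2).\tag{A.4.1}$$

Fix $\varepsilon>0$. Let $g_0$ consist of a sufficiently large fixed number of terms of $g$, and put $Q=e^{i\lambda g_0}$. Eventually $\mathbb E_t|e^{i\lambda g}-Q|\le\varepsilon$. The absolute sum of the Fourier coefficients of $Q$ stays bounded.

For each fixed even $d$, Khinchin's inequality, applied separately on $S$ and $S'$, eventually gives $\mathbb E_tu^d\le(C\sqrt d)^d$. Thus $e^{i\lambda u}$ is within $\varepsilon$ in $L^1$ of a Taylor polynomial of large fixed degree. Replacing each power $u^i$ by $M_i(V)$ turns this polynomial into a Taylor polynomial of $e^{-\lambda^2V/2}$, which we may take to be accurate to $\varepsilon$ for $|V|\le3$.

Apply theorem A.2.1 and lemma A.1.1 to evaluation at $u$, which reweighting does not change. Sum over the Fourier coefficients of $Q$. This gives shift sets $\Theta$ of bounded size with

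$$\limsup\big|\mathbb E_t\big[Q\,(e^{i\lambda u}-e^{-\lambda^2V_\Theta/2})\big]\big|\le3\varepsilon.$$

Here $|V_\Theta|\le3$ eventually, by lemma A.3.1(i). Now use $|Q|=1$, and apply lemma A.3.1(ii) with $\sigma=s+2|\Theta|^2\tau^2$, $\psi(V)=e^{-\lambda^2V/2}$ and parameter $\gamma'$. Letting $\varepsilon\to0$ proves (A.4.1).

Average (A.4.1) over $\lambda=G/\delta$. By Fatou's lemma,

$$\frac1{q_\infty}+\gamma\le\limsup\mathbb E_te^{-U^2/2\delta^2}\le\frac1{q_\infty}+\frac\gamma2+\big(1+\gamma'^2s_\infty/\delta^2\big)^{-1/2}.$$

This is false for small $\delta$. ∎

**Proof of lemma 3.1.** In case L define $2\gamma=((\ell+1)\alpha'-1)/\binom{\ell+1}2$, and assume that $1/q\le\gamma$. In both cases, inclusion–exclusion shows that two of any $\ell+1$ subsets of $\Lambda$ of density at least $\alpha'$ overlap in density at least $1/q+\gamma$.

Take $h_0$ and $c_0$ from theorem 2.3 with parameter $\gamma/2$. Let $\varphi:\mathbb R\to[0,1]$ be $4/c_0$-Lipschitz, equal to one on $[-c_0/4,c_0/4]$ and zero outside $[-c_0/2,c_0/2]$. Put

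$$Z=\sup_{\|z\|_1\le\sqrt{2k}}\big|\mathbb E_\Lambda\varphi(\operatorname{Re}\check z)-\mathbb E_t\varphi(\operatorname{Re}\check z)\big|.$$

For sampling with replacement, symmetrization and the contraction principle [22] give, with independent random signs $\epsilon_i$,

$$\mathbb EZ\le\frac{C\sqrt k}{c_0}\,\mathbb E\max_\xi\Big|\frac1m\sum_i\epsilon_ie_\xi(t_i)\Big|\le\frac{C'}{c_0}\sqrt{\frac{k\ln n}m}.$$

Bounded differences give $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+\lambda^2/8m)$ for $\lambda>0$. Sampling without replacement does not increase the mean of a convex function of the sample sum [23]. Hence $Z<\gamma/2$ with probability at least $1-1/n$ when $m\ge Ck\ln n$.

Let $z$ be a difference of two members of $\mathcal X_{k,h_0}$, scaled so that $\|z\|_2=1$. After multiplying it by $1$ or $i$, the function $\operatorname{Re}\check z$ has $L^2$ norm at least $1/\sqrt2$. Theorem 2.3 and the bound on $Z$ give

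$$\mathbb P_\Lambda(|\check z|\le c_0/4)<1/q+\gamma.$$

Among $\ell+1$ vectors that $\delta$-fit, two have transforms differing by at most $2\delta$ on a set of density at least $1/q+\gamma$. Their distance is therefore at most $8\delta/c_0$. ∎

## A.5 Proof of lemma 3.2

Take $h,D,\tau,\kappa,P$ from theorem A.3.1, for a small $\varepsilon$ chosen at the end. Fix $x$ as in the lemma, and put $\Sigma=\pm\operatorname{supp}x$.

At most $\tau^{-2}$ coordinates of $x-y$ exceed $\tau r$ in modulus. Enumerate all $y'$ obtained by changing at most $\tau^{-2}$ coordinates of $y$ by elements of $\tau r(\mathbb Z+i\mathbb Z)$ of modulus at most $2r$. There are $n^{O(1)}$ such vectors, and one of them satisfies

$$\|x-y'\|_2\le r,\qquad\|x-y'\|_\infty\le\tau r.\tag{A.5.1}$$

For each $y'$, consider the following system in $z\in\mathbb C^n$, $w\in\mathbb R^n$ and $\chi\in\mathbb R^\Lambda$:

$$\begin{gathered}w_\xi^2=w_\xi=w_{-\xi},\qquad z_\xi=w_\xi z_\xi,\qquad\sum_\xi w_\xi\le2k,\\ \prod_{\xi\in J}w_\xi=0\quad(|J|\le h,\ J\text{ not }h\text{-free}),\\ \|z-y'\|_2^2\le r^2,\qquad|z_\xi-y'_\xi|^2\le\tau^2r^2,\\ \chi_t^2=\chi_t,\qquad\mathbb E_\Lambda\chi\ge\alpha',\qquad\chi_t\big(\kappa^2r^2-|\check z(t)-\sqrt m\,b_t|^2\big)\ge0.\end{gathered}$$

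Among its pseudo-expectations of a sufficiently large constant degree, if there are any, find one that minimizes $\sum_t(\tilde{\mathbb E}\chi_t)^2$. This is a semidefinite program with a compact feasible set. Add to the list the vector $\tilde{\mathbb E}z$ and all the *votes* $\tilde{\mathbb E}[\chi_tz]/\tilde{\mathbb E}\chi_t$ with $\tilde{\mathbb E}\chi_t>0$.

We analyze a choice of $y'$ that satisfies (A.5.1). Let

$$T=\{t\in\Lambda:|\check x(t)-\sqrt m\,b_t|\le\kappa r\}.$$

Then $(x,1_\Sigma,1_T)$ solves the system. Put

$$\sigma=\frac{\|z-x\|_2^2}{4r^2}\le1,\qquad\Omega=\mathbb E_\Lambda[1_T\chi].$$

Let $u$ be the real or the imaginary part of $(\check z-\check x)/2r$. Using $|a+a'|^2\le2|a|^2+2|a'|^2$, one derives the flat system for its coefficients. The two resulting values of $s$ add up to $\sigma$.

For $t\in T$ we likewise derive $\chi_t(\kappa^2-u(t)^2)\ge0$. By the Markov–Lukács theorem, $P(y)^2-1=Q_0(y)+(\kappa^2-y^2)Q_1(y)$ for sums of squares $Q_0,Q_1$. Thus $P(u(t))^2\ge\chi_tP(u(t))^2\ge\chi_t$ on $T$, and

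$$\tilde{\mathbb E}[s\Omega]\le\tilde{\mathbb E}[s\,\mathbb E_\Lambda P(u)^2].$$

We next replace $\mathbb E_\Lambda$ by $\mathbb E_t$. Let $w'$ equal $1$ on $\Sigma$ and $w$ elsewhere. Then $c_\zeta=w'_\zeta c_\zeta$ and $\sum w'_\zeta\le4k$. By Cauchy–Schwarz,

$$\big|\tilde{\mathbb E}[s(\mathbb E_\Lambda-\mathbb E_t)u^j]\big|\le\beta\sum_{\vec\zeta\in\mathbb Z_n^j}\big|\tilde{\mathbb E}[s\,c_{\vec\zeta}\,w'_{\vec\zeta}]\big|\le\beta(4k)^{j/2}.$$

Under the hypothesis on $\beta$, the replacement costs at most $\varepsilon$. Apply theorem A.3.1 to the real and imaginary parts and add the results:

$$\tilde{\mathbb E}[\sigma\Omega]\le\frac1q\tilde{\mathbb E}\sigma+4\varepsilon.\tag{A.5.2}$$

In case U, the constraints give $\Omega\ge2\alpha'-1=1/q+\gamma$. Hence $\tilde{\mathbb E}\sigma\le4\varepsilon/\gamma$, and Cauchy–Schwarz gives

$$\|\tilde{\mathbb E}z-x\|_2^2\le16\varepsilon r^2/\gamma.$$

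In case L, the vector $\bar\chi=\tilde{\mathbb E}\chi$ has least norm in a convex set containing $1_T$. Therefore

$$\tilde{\mathbb E}\Omega=\mathbb E_\Lambda[1_T\bar\chi]\ge\mathbb E_\Lambda\bar\chi^2\ge\alpha'^2.$$

For $q\ge1/\varepsilon$, the right side of (A.5.2) is at most $5\varepsilon$. So some $t\in T$ has $\tilde{\mathbb E}\chi_t>0$ and $\tilde{\mathbb E}[\chi_t\sigma]/\tilde{\mathbb E}\chi_t\le5\varepsilon/\alpha'^2$. Its vote has squared distance at most $20\varepsilon r^2/\alpha'^2$ from $x$.

In both cases, a sufficiently small $\varepsilon$ proves the lemma. ∎

## A.6 Proof of theorems 2.1 and 2.2

Part (c) of theorem 2.1 was proved in section 4.1. From now on, assume the event of lemma 3.1, and take $h\ge h_0$.

For part (a), output any member of $\mathcal X_{k,h}$ that $C_0\nu$-fits. By (3.1), the true signal is such a member. By lemma 3.1, the output is within $C_0C_1\nu$ of it.

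For part (b) and theorem 2.2, choose $\varepsilon_1>0$ with $\varepsilon_1(1+2C_0C_1)\le1/4$. Apply lemma 3.2 with

$$\varepsilon_0=\frac{\varepsilon_1}{1+\sqrt{h_0+1}}.$$

The constants $h_0$ and $C_1$ were fixed first, so this choice is not circular.

By Hoeffding's inequality, $\beta\le C\sqrt{\ln n/m}$ with probability at least $1-1/n$. For $m\ge Ck^C\ln n$ with $C$ large, the hypothesis of lemma 3.2 therefore holds, and also $2k\beta\le1$. The latter gives $\|Az\|_2\le2\|z\|_2$ for all $2k$-sparse $z$.

Call $x$ *valid* if it satisfies the hypotheses of the theorem for the given $b$. We maintain a radius $r$ and a list of at most $\ell$ vectors, such that every valid $x$ is within $r$ of a member. Start with the list $\{0\}$ and $r=R$. While

$$r\ge C_0\nu\max\{4C_1,1/\kappa\},$$

perform the following round.

1. Apply lemma 3.2 to every member of the list, and prune every output by lemma 3.3.
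2. Keep the pruned vectors that $\delta$-fit, where $\delta=C_0(\nu+2\varepsilon_1r)$.
3. Replace the list by a maximal subset of these vectors with mutual distances greater than $C_1\delta$, and halve $r$.

By lemma 3.1, the new list has at most $\ell$ members.

Let $x$ be valid. By (3.1) it $\kappa r$-fits, so step 1 produces $z^\flat\in\mathcal X_{k,h_0}$ with $\|z^\flat-x\|_2\le\varepsilon_1r$. Since

$$b=Az^\flat+f+\big(v+A(x-z^\flat)\big),$$

(3.1) shows that $z^\flat$ survives step 2. Some member of the new list is then within $\varepsilon_1r+C_1\delta\le r/2$ of $x$.

After at most $1+\log_{2,+}(R/\nu)$ rounds we have $r\le C\nu$. This proves theorem 2.1(b), where $\ell=1$, and theorem 2.2. ∎
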